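\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ropt}{\mathcal{R}_{\rm opt}}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Limits on the Loss from One-Shot Training in Memoryless Systems with iid Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-shot training learns the unknown parameters of a system from known inputs and never updates them. Its best rate $R$ is a lower bound on the mutual information per symbol $J$. Gao and Hochwald established this bound, without a converse, for general memoryless systems with block-constant parameters. We determine exactly how loose it can be when the input is iid. Let $\Lambda<\infty$ be the information that one output carries about the input and the parameters together; it is at most the logarithm of the output alphabet size. At every blocklength, $R\geq J^2/(4\Lambda)$. More precisely, $\Lambda\geq J^2/(4R)+J\ln2$ when $J\geq2R$, and $\Lambda\geq R+J\ln(J/R)$ otherwise. We also find the sharp reverse of the decision-feedback lower bound. As the blocklength and alphabets grow, equality is approached by systems that reveal row combinations of an unknown matrix while column combinations of the same matrix corrupt the data. For a fixed finite input alphabet and bounded $\Lambda$, the one-shot converse extends, for long blocks, to the capacity with arbitrary inputs.
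\end{abstract}

\begin{IEEEkeywords}
training, mutual information, converse, unknown parameters, information inequalities
\end{IEEEkeywords}

\section{Introduction}
We first summarize the model and the results. A system has inputs $x_t$, outputs $y_t$, and random parameters $\bg$ that stay constant for a block of $B$ symbols. Write $\bx_t=(x_1,\ldots,x_t)$, and likewise $\by_t$. The symbols may be scalars or vectors, discrete or continuous. Unless stated otherwise, we assume
\begin{equation}
p(\bg,\bx_B,\by_B)=p(\bg)\prod_{t=1}^Bp(x_t)\,p(y_t|x_t;\bg),\qquad I(x_1,\bg;y_1)<\infty,
\label{eq:model}
\end{equation}
where neither factor in the product depends on $t$. This is Assumption A3 of Gao and Hochwald \cite{GH}, with an iid input and a finiteness condition.

Two curves describe how much can be learned about an input once the earlier inputs are known:
\begin{equation}
i_t=I(x_{t+1};y_{t+1}|\bx_t,\by_t),\qquad j_t=I(x_{t+1};\by_B|\bx_t),\qquad 0\leq t<B.
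\end{equation}
The second curve also uses the later outputs, whose inputs are unknown. The curves give three rates:
\begin{equation}
R=\max_{0\leq T<B}\Big(1-\frac TB\Big)i_T,\qquad
D=\frac1B\sum_{t=0}^{B-1}i_t,\qquad
J=\frac1BI(\bx_B;\by_B)=\frac1B\sum_{t=0}^{B-1}j_t.
\end{equation}
Here $R$ is the one-shot rate with the best training time, $D$ is the decision-feedback rate, and $J$ is the true mutual information. Theorem 4 of \cite{GH} is the large-scale form of
\begin{equation}
J\geq D\geq R.
\label{eq:chain}
\end{equation}
In \cite{GH,MGH}, $R$ is computed from derivatives of an entropy and shown to be achievable. We ask how much larger than $R$ and $D$ the rate $J$ can be.

The answer involves three single-symbol quantities:
\begin{equation}
C=I(x_1;y_1|\bg),\qquad \Gamma=I(\bg;y_1),\qquad \Lambda=C+\Gamma=I(x_1,\bg;y_1).
\end{equation}
The first is the rate with known parameters. We call $\Gamma$ the \emph{leakage}, since it measures what an output reveals about the parameters when its input is unknown. If the output alphabet $\cY$ is finite, then $\Lambda\leq\ln|\cY|$. An iid state that is known to the receiver and independent of the input and parameters is treated as part of $y_t$, but need not be counted in $|\cY|$.

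We show (Theorem \ref{thm:oneshot} and Corollary \ref{cor:square}) that every system with $R>0$ satisfies
\begin{equation}
\Lambda\geq\begin{cases}
R+J\ln(J/R), & R\leq J\leq2R;\\[2pt]
\dfrac{J^2}{4R}+J\ln2, & J\geq2R.
\end{cases}
\label{eq:main}
\end{equation}
In particular, $R\geq J^2/(4\Lambda)$. We also show (Theorem \ref{thm:df}) that
\begin{equation}
D\geq\sqrt{J^2+\Gamma^2}-\Gamma.
\label{eq:df}
\end{equation}
Both follow from a lower bound on the leakage needed to separate the curves $i$ and $j$ (Theorem \ref{thm:leak}). A matching construction (Theorem \ref{thm:build}) shows that \eqref{eq:main} and \eqref{eq:df} are sharp for every ratio $J/R$ and $J/\Gamma$, respectively.

Sharpness has the following meaning. The inequalities are homogeneous, so all quantities may be divided by a common constant $\nu$, just as they are divided by the output dimension in \cite{GH}. We say that values are \emph{approached} if they are limits of such normalized quantities along a sequence of finite-alphabet systems, whose blocklengths and alphabets may grow. Theorem \ref{thm:limit} shows that the extremal systems can be chosen to meet all three assumptions of \cite{GH}. Theorem \ref{thm:cap} turns \eqref{eq:main} into a channel coding converse for finite input alphabets.

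Earlier comparisons of training with joint processing, such as \cite{JLM,DIM}, concern Rayleigh fading. Our methods are closer to those of secret sharing. Both connections are discussed in Section \ref{sec:prior}.

\section{Relationship between the Two Curves and the Leakage}
Put $n=B-1$. For $0\leq a\leq b\leq n$, define
\begin{equation}
m(a,b)=I(x_B;y_B|\bx_a,\by_b),\qquad \ell(a,b)=I(y_B;\bx_a,\by_b).
\end{equation}
Both quantities refer to a record of $b$ outputs, $a$ of which have known inputs.

\begin{lem}
\label{lem:basic}
The functions $m$ and $\ell$ are nondecreasing in each argument, with $0\leq m\leq C$ and $0\leq\ell\leq\Gamma$. Also $i_t=m(t,t)$ and $j_t=m(t,n)$. For $a\leq b<n$,
\begin{equation}
m(a,b+1)-m(a,b)=\ell(a+1,b+1)-\ell(a,b+1).
\label{eq:swap}
\end{equation}
\end{lem}
\begin{proof}
The input $x_B$ is independent of $(\bg,\bx_a,\by_b)$, so $m(a,b)=I(x_B;y_B,\bx_a,\by_b)$. This gives the monotonicity of $m$, and that of $\ell$ is immediate. Adding $\bg$ to the record gives the upper bounds, because the pairs $(x_t,y_t)$ are independent given $\bg$. The pairs are exchangeable, which gives the expressions for $i_t$ and $j_t$.

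By the chain rule, the two sides of \eqref{eq:swap} are
\[
I(x_B;y_{b+1}|\bx_a,\by_b,y_B)\quad\text{and}\quad I(x_{a+1};y_B|\bx_a,\by_{b+1}).
\]
Each is the information between the input of one pair and the output of another, given the output of the first pair, $a$ complete pairs, and $b-a$ further outputs. They are equal by exchangeability.
\end{proof}

Thus $i$ and $j$ are nondecreasing, $0\leq i_t\leq j_t\leq C$, and $i_n=j_n$. This recovers \eqref{eq:chain}. For nondecreasing sequences $r\leq j$, define
\begin{equation}
w_a(r,j)=\max_{a\leq b<n}\frac{j_a-r_b}{n-b}\geq0,\qquad W(r,j)=\sum_{a=0}^{n-1}w_a(r,j).
\label{eq:W}
\end{equation}

\begin{thm}
\label{thm:leak}
Every system \eqref{eq:model} satisfies $\Gamma\geq W(i,j)$.
\end{thm}
\begin{proof}
Assume $n\geq1$, since otherwise $W=0$. Let $f(a,b)=(j_a-i_b)/(n-b)$, and let $b_a$ be the largest maximizer of $f(a,b)$ over $a\leq b<n$.

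We first show that $b_a$ is nondecreasing. Suppose that $b_{a+1}<b_a$. Then both values are admissible for both $a$ and $a+1$. Since $j_{a+1}\geq j_a$ and $1/(n-b)$ increases with $b$,
\[
f(a+1,b_a)-f(a+1,b_{a+1})\geq f(a,b_a)-f(a,b_{a+1})\geq0.
\]
This contradicts the choice of $b_{a+1}$.

For $b<n$ and $a\leq b+1$, define the average
\[
L(a,b)=\frac1{n-b}\sum_{c=b+1}^n\ell(a,c),
\]
which is nondecreasing in $b$ by Lemma \ref{lem:basic}. Set $b_n=n-1$. Then
\begin{align*}
w_a(i,j)&\stackrel{(a)}{\leq}\frac{m(a,n)-m(a,b_a)}{n-b_a}\\
&\stackrel{(b)}{=}L(a+1,b_a)-L(a,b_a)\\
&\stackrel{(c)}{\leq}L(a+1,b_{a+1})-L(a,b_a).
\end{align*}
Step $(a)$ uses $m(a,b_a)\leq m(b_a,b_a)$, step $(b)$ sums \eqref{eq:swap}, and step $(c)$ uses $b_a\leq b_{a+1}$. The sum over $a$ telescopes and is at most $L(n,n-1)=\ell(n,n)\leq\Gamma$.
\end{proof}

We use the theorem in the following form, which involves no limit. For $s\in[0,1)$, let $i(s)=i_{\lfloor sB\rfloor}$ and $j(s)=j_{\lfloor sB\rfloor}$. Then $D=\int_0^1i$, $J=\int_0^1j$, and $R=\sup_s(1-s)i(s)$.

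\begin{cor}
\label{cor:cont}
There is a function $w\geq0$ with $\int_0^1w\leq\Gamma$ such that
\begin{equation}
j(s)-i(\sigma)\leq(1-\sigma)\,w(s)\qquad\text{for all }0\leq s\leq\sigma<1.
\label{eq:cont}
\end{equation}
\end{cor}
\begin{proof}
Take $w(s)=Bw_{\lfloor sB\rfloor}(i,j)$, with $w_n=0$. Let $a=\lfloor sB\rfloor$ and $b=\lfloor\sigma B\rfloor$. If $b<n$, then $j_a-i_b\leq(n-b)w_a\leq B(1-\sigma)w_a$. If $b=n$, then $j_a-i_n=j_a-j_n\leq0$.
\end{proof}

The next two examples show the role of the leakage.

\subsection*{Example 1: No leakage}
If $\Gamma=0$, then $j=i$ by Theorem \ref{thm:leak}, so $J=D$. This covers the bit-flipping system in Example 5 of \cite{GH}, whose output is uniform for every $\bg$.

\subsection*{Example 2: A binary system with a quadratic loss}
Fix $\mu\in(0,1)$, and let $\bg$ be uniform on $\F_2^d$ with $d=\lfloor(1-\mu)B\rfloor$. The input is a uniform bit, and
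\[
y_t=e_tx_t\oplus c_t^\intercal\bg.
\]
The receiver knows the independent states $e_t\sim\text{Bernoulli}(\mu)$ and $c_t$, which is uniform on $\F_2^d$. In this example we use bits, so $\Lambda\leq1$.

The value $i_T$ is $\mu$ times the probability that $c_{T+1}$ lies in the span of $c_1,\ldots,c_T$. As $B\to\infty$ with $T/B\to\tau$, it tends to $0$ for $\tau<1-\mu$ and to $\mu$ for $\tau>1-\mu$. Hence $R$ and $D$ both tend to $\mu^2$.

Given the states, $H(\by_B|\bx_B)=d-o(B)$. The outputs with $e_t=1$ are uniform and independent of the rest. The other outputs are about $(1-\mu)B$ random parities of $\bg$, whose rank is $(1-\mu)B-o(B)$. Thus $H(\by_B)=B-o(B)$, and $J\to\mu$. One-shot training obtains only $J^2$ in the limit.

\section{Systems that Meet the Leakage Bound}
We call a system \emph{additive} if $y_t=(o_t,x_t+v_t)$, where $x_t$ is uniform on a finite abelian group and $(o_t,v_t)$ is generated from $\bg$ without reference to the input.

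\subsection{Row and column combinations of a matrix}
Let $B\geq2$. A \emph{type} is a triple of integers $(\alpha,\alpha',\beta)$ with $0\leq\alpha\leq\alpha'\leq n$ and $0\leq\beta<n$. Put $p=n-\beta$ and $q=\alpha'-\alpha$. Let $\F$ be a field with $Q\geq B$ elements. The parameters are three independent uniform matrices over $\F$:
\[
A\ \text{of size }p\times q,\qquad A_1\ \text{of size }(\beta+1)\times q,\qquad A_2\ \text{of size }p\times\alpha.
\]
Let $k_t$ be iid uniform on $\F$, and write $\mathbf e_d(k)=[1,k,\ldots,k^{d-1}]^\intercal$. With $x_t$ uniform on $\F^p$, define
\begin{equation}
u_t=[A_1^\intercal\ \ A^\intercal]\,\mathbf e_B(k_t),\qquad
v_t=[A_2\ \ A]\,\mathbf e_{\alpha'}(k_t),\qquad
y_t=(k_t,\,u_t,\,x_t+v_t).
\label{eq:matrix}
\end{equation}
Empty sums are zero. Every output reveals a combination of the rows of $A$, masked by $A_1$. A known input also reveals a combination of the columns of $A$, masked by $A_2$.

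\begin{lem}
\label{lem:matrix}
In units of $\ln Q$, the system \eqref{eq:matrix} has $C=p$ and $\Gamma=q$. Conditioned on any distinct values of $k_1,\ldots,k_B$,
\begin{equation}
j_t=p\,\one\{t\geq\alpha\},\qquad j_t-i_t=\big(n-\max(t,\beta)\big)\,\one\{\alpha\leq t<\alpha'\}.
\label{eq:typecurves}
\end{equation}
\end{lem}
\begin{proof}
The pair $(\bg,k_t)$ determines $(u_t,v_t)$, and $u_t$ is uniform given $k_t$. This gives $C$ and $\Gamma$.

Fix distinct $k_1,\ldots,k_B$. We compute the joint entropy $S(a,b)$ of any $a$ of the $v_t$ and any $b$ of the $u_t$. Put
\[
a'=(\min(a,\alpha')-\alpha)_+,\qquad b'=(b-\beta-1)_+.
\]
The $b$ vectors $u_t^\intercal$ are the rows of $V\left[\begin{smallmatrix}A_1\\A\end{smallmatrix}\right]$, where $V$ is a $b\times B$ Vandermonde matrix. This matrix has rank $b$, and its first $\beta+1$ columns have rank $\min(b,\beta+1)$. Row reduction therefore makes the $u_t$ equivalent to two parts. One part consists of $q\min(b,\beta+1)$ symbols that $A_1$ makes uniform given $(A,A_2)$. The other is $PA$, where $P$ is a fixed $b'\times p$ matrix of rank $b'$.

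In the same way, the $v_t$ are equivalent to $p\min(a,\alpha)$ symbols that are uniform given $(A,A_1)$, together with $AP'$, where $P'$ is a fixed $q\times a'$ matrix of rank $a'$. After changes of basis, $PA$ and $AP'$ are $b'$ rows and $a'$ columns of a uniform matrix, and they share $a'b'$ entries. Hence
\[
S(a,b)=qb+p\min(a,\alpha')-a'b'.
\]

In the record $(\bx_a,\by_b)$, the sums $x_t+v_t$ with $t>a$ are uniform and independent of all other variables in $m(a,b)$. The sums with $t\leq a$ reveal $v_t$. Therefore
\[
m(a,b)=p-S(a+1,b+1)+S(a,b+1)=
\begin{cases}0,&a<\alpha;\\(b-\beta)_+,&\alpha\leq a<\alpha';\\p,&a\geq\alpha'.\end{cases}
\]
Setting $(a,b)=(t,n)$ and $(a,b)=(t,t)$ gives \eqref{eq:typecurves}.
\end{proof}

\subsection{Combining the types}
Suppose that we prescribe the curve $j$ and a ceiling $r$ for the curve $i$. Since $i\leq r$ implies $W(i,j)\geq W(r,j)$, Theorem \ref{thm:leak} requires a leakage of at least $W(r,j)$. This much is also enough.

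\begin{thm}
\label{thm:build}
Let $B\geq2$. Let $r$ and $j^*$ be nondecreasing sequences with $0\leq r_t\leq j_t^*$ and $r_n=j_n^*$. There is a sequence of finite-alphabet additive systems of blocklength $B$, with normalizing constants $\nu$, along which
\[
\frac{j_t}{\nu}\to j_t^*,\qquad \lim\frac{i_t}{\nu}\leq r_t,\qquad \frac C\nu\to j_n^*,\qquad \frac\Gamma\nu\to W(r,j^*),\qquad \frac{\ln|\cY|-\Lambda}{\nu}\to0.
\]
\end{thm}
\begin{proof}
Give each type a weight $\lambda\geq0$, and run $\lfloor N\lambda\rfloor$ copies of it in parallel. All copies have independent inputs and parameters but share the same $k_t$. Given the $k_t$, the copies are independent, so their information quantities add. The probability that two of the $k_t$ coincide is at most $B^2/Q$. With $\nu=N\ln Q$ and $N,Q\to\infty$, the normalized quantities therefore converge to the weighted sums of those in Lemma \ref{lem:matrix}. Also $\ln|\cY|=\Lambda+\ln Q$, even when $k_t$ is counted. It remains to choose the weights. From here on, $i,j,C,\Gamma$ denote the weighted sums.

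Write $w_a=w_a(r,j^*)$. For $0\leq a<n$ and $\omega\geq0$, define
\[
\theta_a(\omega)=\min_{a\leq b<n}\big[r_b+\omega(n-b)\big],
\]
and let $\beta_a(\omega)$ be the largest minimizer. The function $\theta_a$ is increasing and piecewise linear, with slope $n-\beta_a(\omega)$ at all but finitely many points. By \eqref{eq:W},
\[
\theta_a(0)=r_a,\qquad \theta_a(w_a)=j_a^*.
\]
Increasing $a$ removes the smallest candidate $b$, so both $\theta_a(\omega)$ and $\beta_a(\omega)$ are nondecreasing in $a$.

For each $\omega>0$, split $\{a:w_a>\omega\}$ into maximal runs of consecutive integers. To a run $\{\alpha,\ldots,\alpha'-1\}$, assign the type $(\alpha,\alpha',\beta_\alpha(\omega))$. Let the weight of a type be the Lebesgue measure of the set of $\omega$ for which it is assigned. The leakage of a type is the length of its run, so
\[
\Gamma=\int_0^\infty\#\{a:w_a>\omega\}\,d\omega=W(r,j^*).
\]

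We next match $j^*$. Put $w_{-1}=j_{-1}=j^*_{-1}=0$. A run starts at $a<n$ exactly when $w_{a-1}\leq\omega<w_a$. By \eqref{eq:typecurves}, the types chosen so far contribute
\[
\big(\theta_a(w_a)-\theta_a(w_{a-1})\big)_+\leq j_a^*-j_{a-1}^*
\]
to the increment $j_a-j_{a-1}$. The inequality uses $\theta_a(w_{a-1})\geq\theta_{a-1}(w_{a-1})=j^*_{a-1}$ for $a\geq1$, and $r_0\geq0$ for $a=0$. They contribute nothing at $a=n$.

For each $a\leq n$, supply the rest of the increment with the type $(a,a,n-1)$. This type has no leakage and has $i_t=j_t=\one\{t\geq a\}$. Now $j=j^*$. Every type has $C=j_n=i_n$, so $C=j_n^*$ and $i_n=r_n$.

Finally, fix $a<n$. For each $\omega<w_a$, exactly one run contains $a$. Its start $\alpha$ satisfies $\max(a,\beta_\alpha(\omega))\leq\beta_a(\omega)$. Hence \eqref{eq:typecurves} gives
\[
j_a^*-i_a\geq\int_0^{w_a}\big(n-\beta_a(\omega)\big)\,d\omega=\theta_a(w_a)-\theta_a(0)=j_a^*-r_a,
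\]
so $i_a\leq r_a$.
\end{proof}

The theorem gives $i\leq r$, which is all that we need. It would be false with $i=r$.

\subsection*{Example 3: Meeting the ceiling exactly can require more leakage}
Take $B=4$, $r=(0,2,2,3)$, and $j^*=(3,3,3,3)$, so that $W=3$. Suppose that a finite-alphabet system has normalized curves $i=r$ and $j=j^*$. Then $m(1,1)=m(1,2)=m(2,2)=2$.

The Zhang--Yeung inequality \cite{ZY} states that any four finite random variables satisfy
\[
I(U;V)\leq I(Y;Z)+2I(U;V|Y)+I(U;V|Z)+I(Y;U|V)+I(Y;V|U).
\]
Apply it to $(U,V,Y,Z)=(x_1,x_2,y_3,y_4)$, conditioned on $\by_2$. The last two terms equal $m(1,2)-m(1,1)=0$, and we obtain
\[
2-m(0,1)\leq\ell(0,3)+3\big(2-m(0,2)\big).
\]
By Lemma \ref{lem:basic}, $m(0,1)\leq\ell(1,3)$ and $\ell(0,3)+2-m(0,2)=\ell(1,3)-1$. Thus $2-\ell(1,3)\leq3(\ell(1,3)-1)$, or $\ell(1,3)\geq5/4$. Two more uses of \eqref{eq:swap} give
\[
\Gamma\geq\ell(3,3)=\ell(1,3)+2\geq13/4.
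\]
Every step is linear, so the conclusion also holds for limits of systems.

\section{Upper Bounds on the Mutual Information}
\subsection{One-shot training}
Define the convex, nondecreasing, continuously differentiable function
\[
\psi(\xi)=\begin{cases}
0,&\xi\leq1;\\
\xi\ln\xi-\xi+1,&1\leq\xi\leq2;\\
\xi^2/4-(1-\ln2)\xi,&\xi\geq2.
\end{cases}
\]
We use Chebyshev's integral inequality: on an interval, the mean of a product of two nondecreasing functions is at least the product of their means.

\begin{thm}
\label{thm:oneshot}
Let $0<R_0\leq C_0$ and $\Gamma_0\geq0$. Let $z$ be the largest number in $[R_0,C_0]$ with $R_0\psi(z/R_0)\leq\Gamma_0$. Every system \eqref{eq:model} with $R\leq R_0$, $C\leq C_0$, and $\Gamma\leq\Gamma_0$ satisfies
\begin{equation}
J\leq z+R_0\ln\frac{C_0}{z}.
\label{eq:region}
\end{equation}
The right-hand side is approached by additive systems that meet the three constraints in the limit.
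\end{thm}
\begin{proof}
Put $s_0=1-R_0/z$ and $\gamma(s)=\min(1-s,\,2R_0/z)$. We have
\begin{equation}
\int_0^{s_0}\frac{z-R_0/\gamma(s)}{\gamma(s)}\,ds=R_0\,\psi(z/R_0).
\label{eq:psi}
\end{equation}
Indeed, if $z\leq2R_0$, then $\gamma(s)=1-s$ and the integral is $z\ln(z/R_0)-z+R_0$. If $z>2R_0$, the range where $\gamma$ is constant contributes $z^2/(4R_0)-z/2$, and the rest contributes $z\ln2-z/2$.

If $z=C_0$, then \eqref{eq:region} follows from $J\leq C$. Otherwise, \eqref{eq:psi} equals $\Gamma_0$. For $s<s_0$, use \eqref{eq:cont} with $\sigma=1-\gamma(s)$ and $i(\sigma)\leq R_0/(1-\sigma)$. For $s\geq s_0$, use it with $\sigma=s$. This gives
\[
w(s)\geq\begin{cases}
\dfrac{j(s)-R_0/\gamma(s)}{\gamma(s)},&s<s_0;\\[8pt]
\dfrac z{R_0}\big(j(s)-i(s)\big),&s\geq s_0.
\end{cases}
\]
Let $\kappa\in[1,z/R_0]$ be the mean of $1/\gamma$ on $[0,s_0]$, with $\kappa=1$ if $s_0=0$. Then
\begin{align*}
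0\geq\int_0^1w-\Gamma_0
&\stackrel{(a)}{\geq}\int_0^{s_0}\frac{j-z}{\gamma}+\frac z{R_0}\int_{s_0}^1(j-i)\\
&\stackrel{(b)}{\geq}\kappa\left[\int_0^{s_0}(j-z)+\int_{s_0}^1(j-i)\right].
\end{align*}
Step $(a)$ uses \eqref{eq:psi}. Step $(b)$ uses Chebyshev's inequality for $j-z$ and $1/\gamma$, together with $j\geq i$. Consequently,
\[
J\leq zs_0+\int_{s_0}^1\min\Big(C_0,\frac{R_0}{1-s}\Big)ds=z+R_0\ln\frac{C_0}z.
\]

For sharpness, take $B>C_0/R_0$ and apply Theorem \ref{thm:build} to
\[
r_t=\min\Big(C_0,\frac{R_0}{1-t/B}\Big),\qquad j_t^*=\max(z,r_t).
\]
The limiting normalized values satisfy $R\leq R_0$ and $C=C_0$. Also $J=B^{-1}\sum_tj_t^*$, which tends to the right-hand side of \eqref{eq:region} as $B\to\infty$.

It remains to bound $W(r,j^*)$. If $a/B\geq s_0$, then $j_a^*=r_a$ and $w_a=0$. If $a/B<s_0$, only indices with $1-b/B>R_0/z$ give positive terms in \eqref{eq:W}. For these indices, $n-b=(1+o(1))B(1-b/B)$ uniformly. The function $\gamma\mapsto(z-R_0/\gamma)/\gamma$ increases up to $2R_0/z$ and then decreases. Therefore
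\[
w_a\leq\frac{1+o(1)}B\cdot\frac{z-R_0/\gamma(a/B)}{\gamma(a/B)}.
\]
Summing over $a$ gives a Riemann sum for \eqref{eq:psi}. Thus $\limsup_BW\leq\Gamma_0$, and a diagonal sequence completes the proof.
\end{proof}

\begin{cor}
\label{cor:square}
Every system \eqref{eq:model} with $R>0$ satisfies
\begin{equation}
\Lambda\geq J+R\,\psi(J/R),
\label{eq:lambda}
\end{equation}
which is \eqref{eq:main}. For every ratio $J/R\geq1$, equality is approached by additive systems, even with $\ln|\cY|$ in place of $\Lambda$. In particular, $J^2\leq4\Lambda R$ always holds, and the constant $4$ cannot be reduced.
\end{cor}
\begin{proof}
Normalize so that $R=1$, and apply Theorem \ref{thm:oneshot} with $(R_0,C_0,\Gamma_0)=(1,C,\Gamma)$. Then $z\geq1$, $\Gamma\geq\psi(z)$, and $C\geq ze^{J-z}$.

If $J\leq z$, then \eqref{eq:lambda} follows from $C\geq J$. If $J>z$, consider
\[
ze^{\xi-z}+\psi(z)-\xi-\psi(\xi),\qquad\xi\geq z.
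\]
This function vanishes at $\xi=z$. It is nondecreasing because $ze^{\xi-z}\geq\xi\geq1+\psi'(\xi)$. Taking $\xi=J$ proves \eqref{eq:lambda}.

For sharpness, take $\Gamma_0=R_0\psi(C_0/R_0)$ in Theorem \ref{thm:oneshot}, so that $z=C_0$. The claim about $\ln|\cY|$ comes from Theorem \ref{thm:build}.

The bound $J^2\leq4\Lambda R$ follows from \eqref{eq:main} if $J\geq2R>0$, and from $J\leq\Lambda$ if $J<2R$. If $R=0$, then $J\leq i_n=0$. Letting $C_0/R_0\to\infty$ shows that $4$ is optimal.
\end{proof}

For instance, a system with $J=\Lambda/2$ has $R\geq\Lambda/(16-8\ln2)\approx0.096\Lambda$, and no larger value can be guaranteed.

\subsection{Decision feedback}
\begin{thm}
\label{thm:df}
Every system \eqref{eq:model} satisfies
\begin{equation}
\sqrt{J^2+\Gamma^2}\leq D+\Gamma.
\label{eq:pyth}
\end{equation}
For every ratio $J/\Gamma\in(0,\infty)$, equality is approached by additive systems.
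\end{thm}
\begin{proof}
Fix $\varphi\in(0,\pi/2)$, put $\kappa=1-\cos\varphi$, and define
\[
\sigma(s)=\begin{cases}1-\sqrt{2\kappa(1-s)-\kappa^2},&s\leq1-\kappa;\\ s,&s\geq1-\kappa.\end{cases}
\]
Then $\sigma(s)\geq s$ and $1-\sigma(0)=\sin\varphi$. On the first range, $\sigma'=\kappa/(1-\sigma)$, which increases to $1$. Hence $\sigma'$ is positive and nondecreasing, and $(1-\sigma)\sigma'\leq\kappa$ everywhere. It follows that
\[
J\sin\varphi\stackrel{(a)}{\leq}\int_0^1j(s)\sigma'(s)\,ds
\stackrel{(b)}{\leq}\int_0^1i(\sigma(s))\sigma'(s)\,ds+\kappa\Gamma\leq D+\kappa\Gamma.
\]
Step $(a)$ is Chebyshev's inequality, and step $(b)$ is Corollary \ref{cor:cont}. Thus $J\sin\varphi+\Gamma\cos\varphi\leq D+\Gamma$. The supremum over $\varphi$ gives \eqref{eq:pyth}.

For sharpness, use the single type $(0,\lfloor B\cos\varphi\rfloor,\lfloor B(1-\sin\varphi)\rfloor)$ with $\nu=B\ln Q$. Let $B\to\infty$ and $Q/B^2\to\infty$. By Lemma \ref{lem:matrix}, $J/\nu\to\sin\varphi$ and $\Gamma/\nu\to\cos\varphi$. The curve $i(s)/\nu$ tends to $(s-1+\sin\varphi)_+$ for $s<\cos\varphi$, and to $\sin\varphi$ for $s>\cos\varphi$. Therefore
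\[
\frac D\nu\to\frac12(\sin\varphi+\cos\varphi-1)^2+(1-\cos\varphi)\sin\varphi=1-\cos\varphi,
\]
which is equality in \eqref{eq:pyth}.
\end{proof}

The theorem also applies after $T$ arbitrary training inputs that are independent of $\bg$ and of the iid data. Let $J_T=B^{-1}\sum_{t\geq T}j_t$ and $D_T=B^{-1}\sum_{t\geq T}i_t$, and compute $\Gamma$ for a data symbol. Given $(\bx_T,\by_T)$, the data phase is a system \eqref{eq:model} of blocklength $B-T$. Its average leakage is $I(\bg;y_B|\bx_T,\by_T)\leq\Gamma$. Inequality \eqref{eq:pyth} is preserved by averaging because its left side is convex. Hence
\begin{equation}
J_T^2\leq D_T^2+2(1-T/B)\,\Gamma D_T.
\end{equation}
In the large-scale limit, this reverses the inequality between $\cI(\cX;\cY)$ and the integral in Theorem 4 of \cite{GH}.

\subsection{Discussion of the bounds}
\label{sec:prior}
For Rayleigh block fading, one-shot training is optimized in \cite{HH}, and it attains the high-SNR slope of the capacity \cite{ZT}. The gain from processing pilots and data jointly is bounded in \cite{JLM} for block fading and in \cite{DIM} for stationary fading. The decision-feedback rate of large linear systems is analyzed in \cite{TMVT}. The expansion of $J$ into the terms $j_t$ is the basis of successive decoding \cite{LC}.

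Without a specific model, the chain rule gives $J\leq i_{B-1}\leq C$ and $J\leq D+\Gamma$. Neither gives a positive lower bound on $R$ that is uniform in $B$. The second says nothing when $\Gamma\geq J$, whereas \eqref{eq:df} is positive whenever $J$ is. We know of no earlier converse to \eqref{eq:chain} of the form \eqref{eq:main} or \eqref{eq:df}.

Several ingredients come from elsewhere. When $\Gamma=0$, Theorem \ref{thm:oneshot} reduces to integrating $\min(C,R/(1-s))$. This is the equal-revenue calculation used to compare revenue with welfare in pricing; see, for example, \cite{KY}. The new content is the case $\Gamma>0$.

The relations in Lemma \ref{lem:basic} are analogous to the polymatroid relations on a two-dimensional grid used in bipartite secret sharing \cite{FMPV,CMP}. Lower bounds in \cite{CMP} are also obtained by adding slope inequalities along a staircase, although the objective and constraints differ from ours. The masks in \eqref{eq:matrix} follow Shamir's polynomial scheme \cite{Sh}, and multiplying a data matrix by Vandermonde vectors is familiar from product-matrix codes \cite{RSK}. The obstruction in Example 3 is of the V\'amos type found for symmetric entropy functions in \cite{CY}.

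\section{Large-Scale Limit and Channel Coding Converse}
\subsection{Large-scale limit}
Consider a family of systems indexed by $B$, with bounded normalized $\Lambda$. Suppose, as in \cite{GH}, that the normalized $i(\tau)$ converges for every $\tau\in(0,1)$. Its limit is the quantity $\cI'(\cX;\cY)$ of \cite{GH}, which we write as $\cI'(\tau)$. The curves are monotone and uniformly bounded, so
\[
R\to\Ropt=\sup_\tau(1-\tau)\cI'(\tau),\qquad D\to\int_0^1\cI'(\tau)\,d\tau.
\]
The bounds of the previous section therefore pass to the limit.

The derivative formula of \cite{GH} needs two further assumptions. With $t\sim sB$ and $T\sim\tau B$, Assumption A1 asks that the limit of $H(y_{t+1}|\bx_{t+1},\by_t)$ be right-continuous at $s=\tau$. Assumption A2 asks the same of $H(y_{t+1}|\bx_T,\by_t)$. We show that these assumptions do not permit better bounds. The proof borrows the random channel selection of Example 5 in \cite{GH}. As there, entropies are conditioned on the selections.

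\begin{thm}
\label{thm:limit}
Take a finite-alphabet system \eqref{eq:model} with blocklength $B_0$ and rates $R^\circ,D^\circ,J^\circ$. There is a family of systems indexed by $B$, with the same $C$ and $\Gamma$ and the same alphabets apart from a known state, that meets A1--A3 at every $\tau\in(0,1)$ and has
\[
\Ropt\leq R^\circ+\frac\Lambda{\sqrt{B_0}},\qquad
|\lim D-D^\circ|\leq\frac\Lambda{\sqrt{B_0}},\qquad
|\lim J-J^\circ|\leq\frac\Lambda{\sqrt{B_0}}.
\]
The family is additive if the original system is.
\end{thm}
\begin{proof}
Let the parameters be $\lceil B/B_0\rceil$ independent copies of the original parameters. At each time, select one copy uniformly and independently, use it, and tell the receiver which one was selected. This preserves $C$, $\Gamma$, A3, and additivity.

Given the selections, the copies behave as independent systems. The numbers of visits to a given copy during disjoint intervals of lengths $sB$ and $s'B$ converge to independent Poisson variables with means $sB_0$ and $s'B_0$. The entropies in A1 and A2 thus converge to Poisson averages of bounded entropies of the original system. Such averages are continuous in the means, which proves A1 and A2.

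The original system can be run for any number of symbols. Let $i_t^\circ\in[0,C]$ be its first curve, and let $I_t^\circ=I(\bx_t;\by_t)$. The increment $I^\circ_{t+1}-I^\circ_t=I(\bx_{t+1};y_{t+1}|\by_t)$ lies in $[0,\Lambda]$. Let $P_\tau$ be Poisson with mean $\tau B_0$. The numbers of visits have bounded second moments, so
\[
\cI'(\tau)=\E\,i^\circ_{P_\tau},\qquad
\lim D=\frac1{B_0}\E\sum_{t<P_1}i^\circ_t,\qquad
\lim J=\frac1{B_0}\E\,I^\circ_{P_1}.
\]
For every $t\geq0$, we have $(1-\tau)i_t^\circ\leq R^\circ+C|t/B_0-\tau|$. All three bounds now follow from $\E|P_\tau-\tau B_0|\leq\sqrt{B_0}$.
\end{proof}

The extremal sequences in Theorems \ref{thm:oneshot} and \ref{thm:df} have growing blocklength and bounded $\Lambda/\nu$. The errors in Theorem \ref{thm:limit} therefore vanish along them.

\subsection{Channel coding converse}
We now drop the iid assumption on the input. Let the parameters be drawn independently in each block and be unknown to the transmitter. By the classical coding theorem \cite{CT}, the capacity per symbol of codes spanning many blocks is
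\[
\Cp=\frac1B\max_{p(\bx_B)}I(\bx_B;\by_B).
\]
Let $R^*$ be the largest one-shot rate over all training times, training sequences, and iid data distributions. Let $\Lambda^*=\sup_{p(x)}I(x,\bg;y)$, and let $h$ denote the binary entropy function.

\begin{thm}
\label{thm:cap}
Consider a channel that is memoryless and time-invariant given $\bg$, with $M\leq B$ input symbols, $\Lambda^*<\infty$, and $R^*>0$. Put $\delta=\frac12\sqrt{M/B}$ and
\[
\eta=\frac MB\ln(B+1)+h(\delta)+\delta\,(2\ln M+\Lambda^*).
\]
Then
\begin{equation}
\Lambda^*\geq(\Cp-\eta)+R^*\,\psi\Big(\frac{\Cp-\eta}{R^*}\Big),
\qquad\text{and}\qquad \Cp\leq2\sqrt{\Lambda^*R^*}+\eta.
\label{eq:cap}
\end{equation}
For fixed $M$ and bounded $\Lambda^*$, $\eta\to0$ as $B\to\infty$. For every ratio $\Cp/R^*\geq1$, equality in the first bound is approached by letting $B$ grow and then letting the alphabets grow.
\end{thm}
\begin{proof}
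We show that some iid input has $J\geq\Cp-\eta$. The composition of $\bx_B$ takes at most $(B+1)^M$ values, so conditioning on it loses at most $M\ln(B+1)$. Among inputs of one composition, the uniform input is best, by concavity and permutation symmetry. Hence there is a composition $\pi$ whose uniform input $\bx$ has $I(\bx;\by)\geq B\,\Cp-M\ln(B+1)$.

Generate $\bx$ as follows. Draw $\bx'$ iid from $\pi$, and choose $\bx$ uniformly among the nearest sequences of composition $\pi$ in Hamming distance. By symmetry, $\bx$ is uniform over that composition. The set $\mathcal S$ of changed positions satisfies
\[
\E|\mathcal S|\leq\frac12\sum_x\sqrt{B\pi(x)}\leq\delta B.
\]
Let $\mathcal E$ list these positions with their old and new symbols. Then $H(\mathcal E)\leq B[h(\delta)+2\delta\ln M]$.

Use the same $\bg$ to generate the outputs $\by$ and $\by'$. Let them agree outside $\mathcal S$, and generate them separately on $\mathcal S$. Since $(\bx',\mathcal E)$ determines $\bx$,
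\begin{align*}
I(\bx;\by)&\leq H(\mathcal E)+I(\bx';\by'|\mathcal E)+I(\bx';\by_{\mathcal S}|\by',\mathcal E)\\
&\stackrel{(a)}{\leq}H(\mathcal E)+I(\bx';\by')+I(\bg;\by_{\mathcal S}|\mathcal E)\\
&\stackrel{(b)}{\leq}H(\mathcal E)+I(\bx';\by')+\delta B\Lambda^*.
\end{align*}
Step $(a)$ uses the Markov chain $\mathcal E-\bx'-\by'$ and the fact that $\by_{\mathcal S}$ is generated from $(\bg,\mathcal E)$ alone. Step $(b)$ uses the conditional independence of the outputs, each of which carries at most $\Lambda^*$ about $\bg$.

The iid input $\pi$ therefore has $J\geq\Cp-\eta$, $R\leq R^*$, and $\Lambda\leq\Lambda^*$. The function $J+R\psi(J/R)$ increases in $J$. It is nonincreasing in $R$ because $\psi$ is convex and $\psi(0)=0$. Corollary \ref{cor:square} now gives \eqref{eq:cap}; if $R=0$, then $\Cp\leq\eta$ and the bounds are immediate.

In an additive system, the receiver can subtract the training inputs, so their values do not matter. The input distribution affects each of the three maximized quantities only through a conditional entropy of the sums $x_t+v_t$. The uniform iid input maximizes this entropy. Thus $(\Cp,R^*,\Lambda^*)=(J,R,\Lambda)$, and sharpness follows from Corollary \ref{cor:square} and Theorem \ref{thm:limit}.
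\end{proof}

\section{Discussion and Conclusion}
\subsection{Using the bounds}
For an iid input, any computation of $\Ropt$ by the method of \cite{GH} now bounds the mutual information from both sides:
\[
\Ropt\leq J\leq2\sqrt{\Lambda\Ropt}.
\]
Theorem \ref{thm:oneshot} gives the best upper bound that depends only on ceilings for $\Ropt$, $C$, and $\Gamma$. The extra quantities involve a single symbol and are often easy to bound. Consider the real model $\by=\mathbf f(G\bx+\mathbf v)$ with $N$ outputs, white unit-variance Gaussian noise, and $\E\|G\bx\|^2\leq N\rho$. Data processing gives $\Lambda/N\leq\frac12\ln(1+\rho)$ for every $\mathbf f$. A $b$-bit quantizer also gives $\Lambda/N\leq b\ln2$. These are worst-case guarantees, and a particular model may lose much less.

\subsection{Cases that remain open}
Our extremal systems need large alphabets. For binary outputs with a known state, and with rates in bits, the best constant $c$ in $R\geq cJ^2$ lies between $1/4$ and $1$, by Corollary \ref{cor:square} and Example 2. We have not determined it. We also do not know whether the capacity bound \eqref{eq:cap} holds with a vanishing error when the input alphabet grows quickly with $B$. The results for iid inputs have no such restriction.

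\end{document}
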